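\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\hn}{\widehat{n}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Type composition and dimension]{How Far the Type Composition of a Complete Simple Game Bounds its Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sizes of the classes of interchangeable agents can force a complete simple game to be weighted. Kurz and Tautenhahn asked when they force it to have small dimension. If $m$ agents lie outside a largest class, the dimension is known to be at most $2^m$. For large $m$ we show that every such type composition carries a game of dimension $2^{m-O(m^{1/4}(\log m)^{3/4})}$, and we give type compositions for which this order of the error term is best possible. Hence, as $d\to\infty$, the largest $m$ for which some type composition forces dimension at most $d$ is $\log_2 d+\Theta\big((\log d)^{1/4}(\log\log d)^{3/4}\big)$.
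\end{abstract}

\maketitle

\section{\uppercase{Introduction}}

\noindent
A committee that has to accept or reject proposals can give each member a weight and compare the total weight of the supporters with a quota. Many actual rules are not of this kind. Every monotone rule can, however, be expressed by demanding that several weighted votes succeed at once, and the least number of votes needed is its dimension \citep{TZ}. For the rule of the EU Council this number has been studied by \citet{KN} and \citet{LM}.

In a complete simple game the agents fall into linearly ordered classes of interchangeable agents. The list $\hn=(n_1,\dots,n_t)$ of the class sizes is the type composition. With a single class the game is weighted, a fact that goes back to \citet{May}. \citet{KT} asked which other type compositions force weightedness. They conjectured a complete list and verified it for $t\le2$ and $t\ge6$. In every entry of their list, at most four agents lie outside a largest class. As an open problem they proposed the analogous classification for games of small dimension.

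Let $D(\hn)$ be the largest dimension of a complete simple game with type composition $\hn$, and let $m$ be the number of agents outside a largest class. \citet{FP} found complete simple games of arbitrary dimension, and \citet{OS} proved $D(k,2k,\dots,2k)\ge k^{t-1}$. The closest earlier work is \citet{Kurz}. His Lemma~3.1 gives $D(\hn)\le 2^m$, and his Theorem~3.7 gives $D(m,m)\ge\binom{m}{m/2}/m$ for even $m$. He also obtains exponential lower bounds by counting all complete simple games, which leaves the type composition unspecified. Class sizes have also been related to approximate weightedness, under a stronger completeness assumption, by \citet{EH}.

Here we determine how many agents can lie outside a largest class if dimension at most $d$ is to be forced. With logarithms to base~$2$, the answer for $d\to\infty$ is
$$
  \log d+\Theta\big((\log d)^{1/4}(\log\log d)^{3/4}\big),
$$
see Corollary~\ref{cor_main}. The proof has two halves. For \emph{every} type composition with large $m$, whatever the number of types, Section~\ref{sec_lower} constructs a game of dimension $2^{m-O(m^{1/4}(\log m)^{3/4})}$. Section~\ref{sec_upper} gives explicit type compositions in which \emph{every} game falls short of $2^m$ by a factor $2^{\Omega(m^{1/4}(\log m)^{3/4})}$. They consist of about $\sqrt{m\log m}$ classes, up to a constant factor, and all but at most one of these have the same size.

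Theorem~\ref{thm_main} also gives the worst case when the number of types is restricted, up to a constant factor and an additive $O(\log m)$ in $m-\log D(\hn)$. It further shows that for large $d$ the extremal type compositions cannot be found through the one-parameter families on which the approach of \citet{KT} is based, see Corollary~\ref{cor_star}. All these results are asymptotic. We do not list the type compositions for any particular~$d$.

\section{\uppercase{Complete simple games and their dimension}}

\noindent
We start with the standard notions. Vectors are compared componentwise, $e_i$ is the $i$th unit vector, and $\one=(1,\dots,1)$. Implied constants are absolute unless stated otherwise.

\begin{definition}
A simple game on a set $N$ of $n$ agents divides the coalitions $S\subseteq N$ into winning and losing ones, such that $N$ wins, $\emptyset$ loses, and subsets of losing coalitions lose. It is weighted if there are weights $w_i\ge0$ and a quota $q>0$ such that $S$ wins exactly when $w(S):=\sum_{i\in S}w_i\ge q$. Its dimension is the least number of weighted games whose common winning coalitions are precisely its winning coalitions.
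\end{definition}

\begin{definition}
Agent $i$ is at least as desirable as agent $j$ if replacing $j$ by $i$ keeps every winning coalition that contains $j$ but not $i$ winning. The game is complete if any two agents are comparable. Its classes $N_1,\dots,N_t$ of equally desirable agents are then listed from the most to the least desirable, and $\hn=(|N_1|,\dots,|N_t|)$ is its type composition.
\end{definition}

Put $p_j(S)=|S\cap(N_1\cup\dots\cup N_j)|$ and $p(S)=(p_1(S),\dots,p_t(S))$. In a complete simple game,
\begin{equation}\label{eq_dom}
  \text{if $T$ loses and $p(S)\le p(T)$, then $S$ loses,}
\end{equation}
see \citet{CF}. Conversely, take an ordered partition $N_1,\dots,N_t$ and a non-empty family $\mathcal G$ of proper subsets of $N$. Let $S$ lose exactly when $p(S)\le p(T)$ for some $T\in\mathcal G$. We call this the game \emph{generated} by $\mathcal G$. It is complete, since the agents of $N_i$ are at least as desirable as those of $N_j$ for $i\le j$. Consecutive sets $N_j$ may, however, merge into one class.

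\begin{definition}
A cut of a simple game is a family $\{S\subseteq N: w(S)<q\}$, with $w\ge0$ and $q>0$, that contains only losing coalitions.
\end{definition}

The dimension is thus the least number of cuts that cover all losing coalitions. As $N$ is finite, a cut may also be specified by $w(S)\le\theta$ with $\theta\ge0$. The following obstruction underlies the lower bounds of \citet{KN}.

\begin{lemma}\label{lemma_trade}
If $S$ and $T$ can be turned into two winning coalitions by moving some agents of $T\setminus S$ from $T$ to $S$ and some agents of $S\setminus T$ from $S$ to $T$, then no cut contains both $S$ and $T$.
\end{lemma}
\begin{proof}
The two weights would sum to less than $2q$ before the exchange and to at least $2q$ after it.
\end{proof}

\begin{example}
Let $N_1=\{1,2\}$ and $N_2=\{3,4,5,6\}$, and let $S$ win if $p_1(S)\ge2$ or $p_2(S)\ge4$. The losing coalitions $\{1,3,4\}$ and $\{2,5,6\}$ can be turned into $N_1$ and $N_2$. So this game of \citet{KT} has dimension at least~$2$.
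\end{example}

The next lemma is the argument of \citet[Lemma~3.1]{Kurz}, applied to a subfamily of the losing coalitions.

\begin{lemma}\label{lemma_free}
Let $N_*$ be a class and $\mathcal F$ a family of losing coalitions. Then $\mathcal F$ can be covered by $|\{S\setminus N_*:S\in\mathcal F\}|$ cuts.
\end{lemma}
\begin{proof}
Fix one of the sets $E=S\setminus N_*$. Let $a$ be the maximum of $|S\cap N_*|$ over the $S\in\mathcal F$ that give this $E$. Use weight $0$ on $E$, weight $1$ on $N_*$, weight $a+1$ elsewhere, and quota $a+1$.
\end{proof}

\begin{definition}
For $\hn\in\mathbb N_{>0}^t$ with sum $n$, the residual size is $m=n-\max_j n_j$ and the spread is $\rho=n/\max_j n_j$. By $D(\hn)$ we denote the largest dimension of a complete simple game with type composition $\hn$, or $0$ if there is no such game.
\end{definition}

Note that $1\le\rho\le t$, and that $D(\hn)\le2^m$ by Lemma~\ref{lemma_free}. To state the main result, put
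$$
  \lambda(m,x)=\min\left\{(x\log m)^{1/2},\; m^{1/4}(\log m)^{3/4}\right\}.
$$

\begin{theorem}\label{thm_main}
There are absolute constants $C$ and $m_0$ such that the following holds for all $m\ge m_0$.
\begin{itemize}
\item[(a)] Every type composition $\hn$ with residual size $m$ and spread $\rho$ satisfies
$$
  m-C\big(\lambda(m,\rho)+\log m\big)\le\log D(\hn)\le m.
$$
\item[(b)] For every integer $t\ge2$ there is a type composition $\hn$ with residual size $m$ and at most $t$ types, hence with spread at most $t$, such that
$$
  \log D(\hn)\le m-\tfrac1{96}\lambda(m,t)+C\log m.
$$
\end{itemize}
\end{theorem}

\section{\uppercase{Games of large dimension}}
\label{sec_lower}

\noindent
In this section we prove Theorem~\ref{thm_main}(a), assuming throughout that $m$ is large. As in \citet{OS} and \citet{Kurz}, we use exchanges after which one coalition wins by its size and the other by its many desirable members. The difficulty is to make this work at every place in the hierarchy at once, for a large family of losing coalitions.

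We need the maximal inequality of \citet{Hoe}. If $W_x$ is a sum of $x$ independent variables uniform on $\{-\frac12,\frac12\}$, then for $z>0$
\begin{equation}\label{eq_hoeffding}
  \Pr\Big(\max_{x\le L}|W_x|\ge z\Big)\le2e^{-2z^2/L}.
\end{equation}

\subsection{Step 1: Groups and Rounding}

Partition $N$ into sets $N_1,\dots,N_t$ of the sizes given by $\hn$, and put $k=\min\{m,\max_jn_j\}$. Let $N'$ arise from $N$ by keeping only $k$ agents of one largest class. Then $\nu:=|N'|=m+k\le2m$, and every class has between $1$ and $k\le\nu/2$ agents in $N'$. Number the agents of $N'$ as $1,\dots,\nu$, class by class.

Starting with the sets $N_j\cap N'$, merge two consecutive sets as long as some such pair has at most $k$ agents in total. Call the resulting intervals \emph{groups}, and let $y_1<\dots<y_g=\nu$ be their right ends. Each group has at most $k$ agents, and two consecutive groups together have more than $k$. Since $\nu/k$ equals $\rho$ or $2$, we have $g\le2\nu/k+1\le5\rho$. For $S\subseteq N'$ put
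$$
  \sigma(S)=\big(|S\cap[1,y_1]|,\dots,|S\cap[1,y_g]|\big).
$$
This is a subvector of $p(S)$. We want to round it up in a monotone way, with a small error in every coordinate, so that subtracting $\one$ often has no effect.

\begin{lemma}\label{lemma_round}
Let $\Delta=8^h$ for an integer $h\ge1$, and let $\beta=\min\{g,\lceil\nu/\Delta^2\rceil\}$. There is an order-preserving map $U:\mathbb Z^g\to\mathbb Z^g$ such that
\begin{itemize}
\item[(i)] $\sigma_j(S)\le U_j(\sigma(S))<\sigma_j(S)+5\Delta$ for all $S\subseteq N'$ and all $j$;
\item[(ii)] $U(\sigma(S)-\one)=U(\sigma(S))$ for at least $2^\nu e^{-C_0\beta/\Delta}$ sets $S\subseteq N'$, where $C_0$ is an absolute constant.
\end{itemize}
\end{lemma}

The proof is given in the appendix. Put $\tau=\min\{\rho,\sqrt{m\log m}\}$, so that $\lambda:=\lambda(m,\rho)=\sqrt{\tau\log m}$. We apply the lemma with the least $\Delta=8^h$, $h\ge1$, that satisfies $\Delta\ge\sqrt{\tau/\log m}$. If $\tau=\rho$, then $\beta\le g\le5\tau$. Otherwise $\beta\le2m(\log m)/\tau+1=2\tau+1$. In both cases
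\begin{equation}\label{eq_parameters}
  \beta/\Delta\le5\lambda\qquad\text{and}\qquad\Delta\log m\le8(\lambda+\log m).
\end{equation}

\subsection{Step 2: Cells}

Call $S\subseteq N'$ \emph{balanced} if $|S\cap[1,x]|$ differs from $x/2$ by at most $\nu/100$ for all $x\le\nu$. By \eqref{eq_hoeffding}, the proportion of unbalanced sets is at most $2e^{-\nu/5000}$. As $\lambda=o(m)$, at least $2^{\nu-1}e^{-5C_0\lambda}$ sets are balanced and satisfy the equation in Lemma~\ref{lemma_round}(ii).

The pair $\big(|S|,\sum_jU_j(\sigma(S))\big)$ takes at most $(\nu+1)g(\nu+5\Delta)=O(m^3)$ values. So it is constant on a family $\mathcal C$ of these sets with
\begin{equation}\label{eq_size}
  \log|\mathcal C|\ge\nu-O(\lambda+\log m).
\end{equation}
Let $b$ be the common size of the members of $\mathcal C$, so that $0.49\nu\le b\le0.51\nu$. We partition $\mathcal C$ into \emph{cells} according to the value of $U(\sigma(S))$.

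\begin{lemma}\label{lemma_cell}
If $S,T\in\mathcal C$ and $\sigma(T)\ge\sigma(S)-\one$, then $S$ and $T$ lie in the same cell.
\end{lemma}
\begin{proof}
We have $U(\sigma(T))\ge U(\sigma(S)-\one)=U(\sigma(S))$, and these vectors have the same coordinate sum.
\end{proof}

\begin{lemma}\label{lemma_choice}
Let $K=(\nu+1)^2+2$. There is a union $\mathcal L$ of cells with $|\mathcal L|\ge|\mathcal C|/2$ such that every family $\mathcal H=\{S\subseteq N':w(S)<q\}$ that is disjoint from $\mathcal C\setminus\mathcal L$ meets fewer than $K$ cells.
\end{lemma}
\begin{proof}
As observed by \citet{Chow}, $\mathcal H$ is determined by its cardinality and by the number of its members that contain each agent. Indeed, a different family $\mathcal H'$ with the same data would have the same total weight. This is impossible, since $|\mathcal H'\setminus\mathcal H|=|\mathcal H\setminus\mathcal H'|$ and each member of the first difference outweighs each member of the second. Hence there are at most $(2^\nu+1)^{\nu+1}\le2^{K-2}$ families $\mathcal H$.

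Put each cell into $\mathcal L$ independently with probability $1/2$. A given $\mathcal H$ that meets at least $K$ cells avoids $\mathcal C\setminus\mathcal L$ with probability at most $2^{-K}$. So the requirement on the families $\mathcal H$ fails with probability at most $1/4$. By symmetry, $|\mathcal L|\ge|\mathcal C|/2$ holds with probability at least $1/2$.
\end{proof}

\subsection{Step 3: The Game and its Type Composition}

We add a few small generators to prevent classes from merging. Since groups have at most $\nu/2$ agents, some group ends at a point $y\in[\nu/4,3\nu/4]$. For $1\le s\le100$ choose $Z_s\subseteq N'$ that contains no agent congruent to $s$ and all agents congruent to $s+1$ modulo $100$, with
$$
  |Z_s\cap[1,y]|=\left\lfloor\frac y2+\frac\nu{50}\right\rfloor-s,
  \qquad
  |Z_s\cap(y,\nu]|=\left\lfloor\frac\nu{50}\right\rfloor+2s.
$$
This is possible for large $m$. Each prescribed number is between $2\%$ and $60\%$ of the length of its interval, while the congruences force only about $1\%$ of the agents in and $1\%$ out. Moreover,
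\begin{equation}\label{eq_small}
  |Z_s|\le0.415\nu+100\le b-2.
\end{equation}
Let $v$ be the game on $N$ generated by $\mathcal G=\mathcal L\cup\{Z_1,\dots,Z_{100}\}$.

\begin{lemma}\label{lemma_composition}
The game $v$ has type composition $\hn$.
\end{lemma}
\begin{proof}
As $s$ grows, $|Z_s\cap[1,y]|$ strictly decreases and $|Z_s|$ strictly increases. So the vectors $p(Z_s)$ are pairwise incomparable. Also, $Z_s$ has more members in $[1,y]$ than any balanced set. Hence $p(Z_s)$ is maximal among the vectors $p(T)$ with $T\in\mathcal G$.

Let $j<t$, let $x$ be the last agent of $N_j\cap N'$, and choose $s\equiv x\pmod{100}$. The losing coalition $Z_s$ contains $x+1\in N_{j+1}$ but not $x$. Replacing $x+1$ by $x$ gives a coalition with vector $p(Z_s)+e_j$, which wins by maximality. So $N_j$ is strictly more desirable than $N_{j+1}$.
\end{proof}

\subsection{Step 4: All Cuts are Small}

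By Lemma~\ref{lemma_cell} and \eqref{eq_small}, all members of $\mathcal C\setminus\mathcal L$ win in $v$. By Lemma~\ref{lemma_choice}, a cut of $v$ therefore meets fewer than $K$ cells. It remains to look inside a cell. Put $R=5\Delta$.

\begin{lemma}\label{lemma_inside}
Let $S,T\in\mathcal L$ lie in the same cell and in a common cut. Then there is a group outside which $S$ and $T$ differ in at most $4R$ agents.
\end{lemma}
\begin{proof}
We first claim that, for every $j$,
\begin{equation}\label{eq_split}
  |(T\setminus S)\cap[1,y_j]|\ge R\quad\Longrightarrow\quad|(S\setminus T)\cap(y_j,\nu]|\le R.
\end{equation}
Otherwise choose $R$ agents $P$ from the first set and $R+1$ agents $P'$ from the second. Put $A=(S\setminus P')\cup P$ and $B=(T\setminus P)\cup P'$. The coalition $B$ wins, since $|B|=b+1$. For $A$ we have
$$
  |A|=b-1,\qquad\sigma(A)\ge\sigma(S)-\one,\qquad\sigma_j(A)=\sigma_j(S)+R.
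$$
Suppose that $A$ loses. By \eqref{eq_small}, $p(A)\le p(T')$ for some $T'\in\mathcal L$. Lemma~\ref{lemma_cell} puts $T'$ into the cell of $S$. Now Lemma~\ref{lemma_round}(i) gives the contradiction
$$
  \sigma_j(A)\le\sigma_j(T')\le U_j(\sigma(T'))=U_j(\sigma(S))<\sigma_j(S)+R.
$$
So $A$ wins as well, contrary to Lemma~\ref{lemma_trade}. This proves \eqref{eq_split}, which also holds with $S$ and $T$ interchanged.

The sets $T\setminus S$ and $S\setminus T$ have the same size, and we may assume that it exceeds $2R$. Let their $R$th smallest elements lie in groups $i$ and $i'$, respectively. By \eqref{eq_split}, $S\setminus T$ has at most $R$ elements after group $i$, so $i'\le i$. By symmetry, $i=i'$. Each of the two sets thus has fewer than $R$ elements before this group and at most $R$ after it.
\end{proof}

Consequently a cut contains at most $g\,2^k(\nu+1)^{4R}$ members of any one cell. All of $\mathcal L$ has to be covered, so the dimension of $v$ is at least
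$$
  \frac{|\mathcal C|}{2Kg\,2^k(\nu+1)^{20\Delta}}.
$$
By \eqref{eq_parameters}, \eqref{eq_size}, $g\le\nu$, and $\nu-k=m$, the logarithm of this number is at least $m-O(\lambda+\log m)$. Together with Lemmas~\ref{lemma_free} and~\ref{lemma_composition}, this proves Theorem~\ref{thm_main}(a).

\section{\uppercase{Type compositions that force a smaller dimension}}
\label{sec_upper}

\noindent
We now show that the loss in the preceding construction cannot be avoided. As in \citet{Olsen}, the upper bound comes from a covering of the losing coalitions. Those with some slack are covered by large cuts, and an isoperimetric argument shows that few others exist.

\begin{theorem}\label{thm_upper}
Let $r,\Delta,k$ be positive integers with $16(\Delta+1)^2\le k$. If $\hn$ has residual size $m$ and $n_1=\dots=n_{2r+1}=k=\max_jn_j$, then
$$
  D(\hn)\le2^m\left(r(k+1)^3k^{-\Delta/2}+(k+1)e^{-r/(2\Delta+4)}\right).
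$$
\end{theorem}

For the proof, fix a complete simple game with this type composition. Put $X_i=N_{2i-1}$ and $Y_i=N_{2i}$ for $1\le i\le r$, and put $N_*=N_{2r+1}$.

\begin{definition}
A losing coalition $S$ is flexible at $i$ if some losing coalition agrees with $S$ outside $X_i\cup Y_i$, has $\Delta$ more members in $X_i$, and has $\Delta+1$ fewer members in $Y_i$. A losing coalition that is flexible at no $i$ is rigid.
\end{definition}

Both properties depend only on $p(S)$.

\subsection{Step 1: Flexible Coalitions}

\begin{lemma}\label{lemma_flexible}
The flexible coalitions can be covered by at most $r(k+1)^3\,2^mk^{-\Delta/2}$ cuts.
\end{lemma}
\begin{proof}
Let $S$ be flexible at $i$, with witness $A$. Fix $i$, $E=S\setminus(X_i\cup Y_i)$, $a=|S\cap X_i|$, and $b=|S\cap Y_i|$. There are at most $r\,2^{m-k}(k+1)^2$ choices for these data, and $a+\Delta\le k$.

Let $X\subseteq X_i$ have size $a+\Delta$. Put $\varepsilon=1/(k+1)$ and $\theta=(1+\varepsilon)a+b$. Assign weight $0$ on $E$, weight $1+\varepsilon$ on $X$, weight $1$ on $Y_i$, and weight $\theta+1$ elsewhere. A coalition $T$ with $w(T)\le\theta$ lies in $E\cup X\cup Y_i$. If it has $a'$ members in $X$ and $b'$ in $Y_i$, then $a'+b'\le a+b$ because $\varepsilon a<1$. In case of equality we get $a'\le a$, so $p(T)\le p(S)$. Otherwise $a'+b'\le a+b-1$ and $a'\le a+\Delta$, so $p(T)\le p(A)$. By \eqref{eq_dom}, $\{T:w(T)\le\theta\}$ is a cut. It contains every coalition with the fixed data whose part in $X_i$ lies in $X$.

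A uniformly random $X$ contains a given $a$-subset of $X_i$ with probability
$$
  \pi=\binom{k-a}{\Delta}\Big/\binom{k}{a+\Delta}=\binom{a+\Delta}{\Delta}\Big/\binom ka.
$$
One of $k-a$ and $a+\Delta$ is at least $k/2$. Hence $\pi\ge2^{-k}(k/(2\Delta))^\Delta\ge2^{-k}k^{\Delta/2}$. After $\lceil k/\pi\rceil$ independent choices of $X$, the expected number of uncovered $a$-subsets is at most $2^ke^{-k}<1$. So at most $(k+1)2^kk^{-\Delta/2}$ cuts are needed for each choice of the data.
\end{proof}

\subsection{Step 2: Rigid Coalitions}

We bound the size of a set by thickening it with a unit cube. This is a familiar isoperimetric device, and its use here was suggested by the problem of blocking cycles in a discrete torus \citep{BKLO}.

\begin{lemma}\label{lemma_grid}
Let $B\subseteq\mathbb Z^r$ be finite. Suppose that there are no $z,z'\in B$ and $i$ with
\begin{equation}\label{eq_forbidden}
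  z'_j=z_j\ \text{ for }j<i,\qquad z'_i>z_i+\Delta,\qquad z'_j\ge z_j-1\ \text{ for }j>i.
\end{equation}
Then $|B+\{0,1\}^r|\ge\big(\frac{\Delta+2}{\Delta+1}\big)^r|B|$.
\end{lemma}
\begin{proof}
Put $B_i=B+(\{0\}^i\times\{0,1\}^{r-i})$. Two points of $B_i$ on a line parallel to $e_i$ come from points of $B$ that agree before coordinate $i$ and differ by at most $1$ in each later coordinate. So their $i$th coordinates differ by at most $\Delta$, and the line contains at most $\Delta+1$ points of $B_i$. In $B_{i-1}=B_i+\{0,e_i\}$ every occupied line gains a point. Thus $|B_{i-1}|\ge\frac{\Delta+2}{\Delta+1}|B_i|$ for $1\le i\le r$.
\end{proof}

\begin{lemma}\label{lemma_rigid}
The rigid coalitions can be covered by at most $(k+1)2^me^{-r/(2\Delta+4)}$ cuts.
\end{lemma}
\begin{proof}
The subsets of a $k$-set can be partitioned into $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt k$ chains, each growing by one element at a time \citep{BTK}. Do this for $X_i$ and for $Y_i$. The product of two chains with $L$ and $L'$ members splits into $L+L'-1$ antidiagonals. In this way the $4^k$ subsets of $X_i\cup Y_i$ are partitioned into \emph{paths}, in which each step adds one agent of $X_i$ and removes one agent of $Y_i$. The number of paths is at most
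\begin{equation}\label{eq_paths}
  2\cdot2^k\cdot\frac{2^k}{\sqrt k}\le\frac{4^k}{2\Delta+2}.
\end{equation}

Fix a set $F\subseteq N\setminus(N_1\cup\dots\cup N_{2r})$, and for each $i$ fix a path, with $L_i$ members say. Identify the unions of $F$ with one member of each path with the points of $\prod_i\{1,\dots,L_i\}$. Let $B$ be the set of rigid points.

Suppose that $z,z'\in B$ satisfy \eqref{eq_forbidden}, and let $S,S'$ be the corresponding coalitions. Then $S'$ has at least $\Delta+1$ more members in $X_i$ than $S$, and at least $\Delta+1$ fewer in $Y_i$. So we can form a coalition $A$ from $S$ by adding $\Delta$ agents of $X_i$ and removing $\Delta+1$ agents of $Y_i$. We have
$$
  p(A)-p(S)=(0,\dots,0,\Delta,-1,\dots,-1),\qquad
  p(S')-p(S)=\sum_{j=1}^r(z'_j-z_j)e_{2j-1},
$$
where $\Delta$ stands in position $2i-1$. Hence $p(A)\le p(S')$, so $A$ loses and $S$ is flexible. This contradiction shows that Lemma~\ref{lemma_grid} applies, and we obtain
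$$
  |B|\le\Big(\frac{\Delta+1}{\Delta+2}\Big)^r\prod_{i=1}^r(L_i+1).
$$
Now sum over all choices of the paths. By \eqref{eq_paths}, the number of rigid coalitions with the given $F$ is at most
$$
  \Big(\frac{\Delta+1}{\Delta+2}\Big)^r\Big(4^k+\frac{4^k}{2\Delta+2}\Big)^r
  =4^{kr}\Big(1-\frac1{2\Delta+4}\Big)^r\le4^{kr}e^{-r/(2\Delta+4)}.
$$
Rigidity depends only on $p(S)$. To obtain all sets $S\setminus N_*$ with $S$ rigid, it therefore suffices to let $F\cap N_*$ run through one subset of each size. This leaves $(k+1)2^{m-2kr}$ choices for $F$, and Lemma~\ref{lemma_free} completes the proof.
\end{proof}

Lemmas~\ref{lemma_flexible} and~\ref{lemma_rigid} together prove Theorem~\ref{thm_upper}.

\subsection{Step 3: The Extremal Type Compositions}

\begin{proof}[Proof of Theorem~\ref{thm_main}(b)]
Put $\tau=\min\{t,\sqrt{m\log m}\}$ and $\lambda=\lambda(m,t)=\sqrt{\tau\log m}$. If $\tau<64\log m$, then $\lambda<8\log m$, and $\hn=(m,m)$ works by Lemma~\ref{lemma_free}. Otherwise put
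$$
  k=\left\lceil\frac{2m}\tau\right\rceil,\qquad
  r=\left\lfloor\frac m{2k}\right\rfloor,\qquad
  \Delta=\left\lfloor\frac18\sqrt{\frac\tau{\log m}}\right\rfloor\ge1.
$$
Let $\hn$ consist of $\lfloor m/k\rfloor+1$ entries $k$, followed by the remainder of $m$ modulo $k$ if this is not zero. It has residual size $m$ and at most $\tau/2+2\le t$ types. Theorem~\ref{thm_upper} applies, because
$$
  16(\Delta+1)^2\le64\Delta^2\le\frac\tau{\log m}\le\frac m\tau\le k.
$$
For large $m$ we have $m^{1/3}\le k\le3m/\tau$ and $r\ge\tau/7$. With $\Delta\ge\frac1{16}\sqrt{\tau/\log m}$ this gives
$$
  k^{-\Delta/2}\le2^{-\lambda/96}\qquad\text{and}\qquad
  \frac r{2\Delta+4}\ge\frac{\tau}{42\Delta}\ge\frac\lambda6.
$$
The remaining factors in Theorem~\ref{thm_upper} are $O(m^4)$.
\end{proof}

\subsection{Consequences}

We return to the question of \citet{KT}. Every type composition with $m\le\log d$ forces dimension at most $d$. The first corollary says how far beyond this bound one can go.

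\begin{corollary}\label{cor_main}
Let $\mu(d)$ be the largest residual size of a type composition all of whose complete simple games have dimension at most $d$. As $d\to\infty$,
$$
  \mu(d)=\log d+\Theta\big((\log d)^{1/4}(\log\log d)^{3/4}\big).
$$
\end{corollary}
\begin{proof}
Put $L=\log d$ and $f(x)=x^{1/4}(\log x)^{3/4}$. If $D(\hn)\le d$ and $m\ge m_0$, then Theorem~\ref{thm_main}(a) gives $m\le L+O(f(m))$. For large $d$ this implies $m\le2L$, and hence $m\le L+O(f(L))$. Conversely, take $m=\lfloor L+f(L)/100\rfloor\ge L$ and $t=m$ in Theorem~\ref{thm_main}(b). For large $d$ the resulting type composition has $\log D(\hn)\le m-f(m)/100\le L$.
\end{proof}

In the terminology of \citet{KT}, an $i\star$ family consists of the type compositions obtained by letting $n_i$ vary while the other entries stay fixed. Their conjectured list for $d=1$ consists of such families and three further type compositions. For large $d$, these families stop well short of $\mu(d)$.

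\begin{corollary}\label{cor_star}
For large $d$, if $D(\hn)\le d$ for all members $\hn$ of an $i\star$ family, then all members have residual size at most $\log d+O(\log\log d)$. In particular, none of them attains $\mu(d)$.
\end{corollary}
\begin{proof}
Let $s$ be the sum of the fixed entries. All members have residual size at most $s$, so we may assume $s\ge m_0$. The member with $n_i=s$ has residual size $s$ and spread $2$. Thus $\log d\ge s-O(\log s)$ by Theorem~\ref{thm_main}(a).
\end{proof}

Finally, we determine the order of the error term for a range of individual type compositions.

\begin{corollary}\label{cor_equal}
There is an absolute constant $C_1$ such that, for large $k$ and $C_1\log k\le t\le k$, the type composition with $t$ classes of size $k$ satisfies
$$
  \log D(k,\dots,k)=(t-1)k-\Theta\big(\sqrt{t\log k}\big).
$$
\end{corollary}
\begin{proof}
Here $\rho=t$ and $k\le m=(t-1)k\le k^2$, so Theorem~\ref{thm_main}(a) gives the lower bound. For $C_1\ge64$ we may apply Theorem~\ref{thm_upper} with $r=\lfloor(t-1)/2\rfloor$ and $\Delta=\lfloor\frac18\sqrt{t/\log k}\rfloor$. This gives $\log D\le m-\Omega(\sqrt{t\log k})+O(\log k)$, and the last term is absorbed if $C_1$ is large enough.
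\end{proof}

\section*{\uppercase{Appendix}}

\subsection*{Proof of Lemma~\ref{lemma_round}}

We round to randomly shifted grids, a standard technique from geometric approximation, see e.g.\ \citet{Arora}. We use several scales and arrange them so that a fine scale matters only where the coalition is unusually irregular.

\emph{The map.} For $0\le\ell\le h$ put $L_\ell=\Delta^2/8^\ell$ and $\Delta_\ell=\Delta/2^\ell$. These are integers with $L_h=\Delta$ and $\Delta_\ell\ge4$. A \emph{block} of level $\ell$ is a non-empty set $I=\{j:aL_\ell<y_j\le(a+1)L_\ell\}$ with an integer $a\ge0$. Blocks of different levels are regarded as different. Every block $I$ of level $\ell\ge1$ lies in a unique block $I'$ of level $\ell-1$, its parent. There are at most $\beta$ blocks of level $0$, and hence at most $8^\ell\beta$ of level $\ell$.

For every block $I$, of level $\ell$ say, choose a residue $\theta_I$ modulo $\Delta_\ell$, uniformly and independently. For $z\in\mathbb Z^g$ define
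\begin{align*}
  M_I(z)&=\max_{j\in I}\big(z_j-\lfloor y_j/2\rfloor\big),\\
  V_I(z)&=\min\{u\in\mathbb Z:u\ge M_I(z),\ u\equiv\theta_I\bmod\Delta_\ell\}+4(\Delta-\Delta_\ell),\\
  U_j(z)&=\lfloor y_j/2\rfloor+\min_{I\ni j}V_I(z).
\end{align*}
The last minimum runs over the blocks of all levels that contain $j$. All three maps are order-preserving.

\emph{Property (i).} Clearly $U_j(z)\ge z_j$. Let $z=\sigma(S)$. For $j<j'$, both $z_{j'}-z_j$ and $\lfloor y_{j'}/2\rfloor-\lfloor y_j/2\rfloor$ lie between $0$ and $y_{j'}-y_j$. So the block $I\ni j$ of level $h$ satisfies $M_I(z)<z_j-\lfloor y_j/2\rfloor+\Delta$. As $V_I(z)<M_I(z)+4\Delta$, property (i) holds for every choice of the residues.

\emph{Active blocks.} Fix $S$ and $z=\sigma(S)$. Call a block $I$ of level $\ell$ \emph{active} if $\ell=0$ or $M_{I'}(z)-M_I(z)>\Delta_{\ell-1}$. This does not depend on the residues, and it is unchanged if $z$ is replaced by $z-\one$. If $I$ is not active, then
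\begin{align*}
  V_{I'}(z)&\le M_I(z)+2\Delta_{\ell-1}+4(\Delta-\Delta_{\ell-1})\\
  &=M_I(z)+4(\Delta-\Delta_\ell)\le V_I(z),
\end{align*}
and likewise for $z-\one$. So the minima defining $U(z)$ and $U(z-\one)$ may be restricted to the active blocks.

We have $V_I(z-\one)\ne V_I(z)$ only if $\theta_I\equiv M_I(z)-1$, which has probability $1/\Delta_\ell$. Write $\ell(I)$ for the level of $I$, and put $\Phi(S)=\sum_{I\text{ active}}1/\Delta_{\ell(I)}$. Then
\begin{equation}\label{eq_stable}
  \Pr\big(U(z-\one)=U(z)\big)\ge\prod_{I\text{ active}}\Big(1-\frac1{\Delta_{\ell(I)}}\Big)\ge e^{-2\Phi(S)}.
\end{equation}

\emph{Property (ii).} Now let $S\subseteq N'$ be uniformly random, and put $W_x=|S\cap[1,x]|-x/2$. Then $z_j-\lfloor y_j/2\rfloor$ equals $W_{y_j}$ or $W_{y_j}+\frac12$. Suppose that a block of level $\ell\ge1$ is active. Since the $M_I(z)$ are integers, $W$ takes two values at distance at least $\Delta_{\ell-1}$ on the interval of length $L_{\ell-1}$ that defines the parent. One of them is at distance at least $\Delta_{\ell-1}/2$ from the value of $W$ at the left end of this interval. By \eqref{eq_hoeffding}, the block is therefore active with probability at most
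$$
  2\exp\Big(-\frac{\Delta_{\ell-1}^2}{2L_{\ell-1}}\Big)=2\exp\big(-2^{\ell-2}\big).
$$
Summing over all blocks gives
$$
  \mathbb E\,\Phi(S)\le\frac\beta\Delta\Big(1+2\sum_{\ell\ge1}16^\ell\exp\big(-2^{\ell-2}\big)\Big)=:\frac{C_0}2\cdot\frac\beta\Delta,
$$
and the series converges. By \eqref{eq_stable} and Jensen's inequality, $U(\sigma(S)-\one)=U(\sigma(S))$ holds with probability at least $e^{-C_0\beta/\Delta}$ over the choice of $S$ and the residues. So some fixed choice of the residues satisfies (ii). \qed

\subsection*{Open Problems}

We do not know whether $\mu(d)-\log d$ is asymptotic to a constant multiple of $(\log d)^{1/4}(\log\log d)^{3/4}$. Theorem~\ref{thm_main} determines the worst case of $m-\log D(\hn)$, but not its order for each single type composition. In particular, one would like to extend Corollary~\ref{cor_equal} to many classes of small size. Finally, an explicit list of the type compositions that force dimension at most~$2$ is beyond our asymptotic methods.

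\end{document}
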